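\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\DB}{\mathsf{DB}}

\title{Heterogeneous Quantile Treatment Effects with an Instrument:\\ Polynomial-Time Inference and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When individuals choose their own treatment, heterogeneous quantile treatment effects can still be identified from a randomized instrument. The estimation problem is then non-convex, and $p$ covariates produce $p$ endogenous regressors. We give nearly matching bounds on its computational cost. Let $s$ be the sparsity and let $\lambda$ be a lower bound on the density of compliers near the quantile of interest. We construct an estimator that runs in time $p^{O(\log(1/\lambda))}n^{O(1)}$ and attains the minimax rate once $n\ge (s/\lambda)^{O(\log(1/\lambda))}\log(np)$. It assumes linearity at one quantile level only, and it needs neither a starting value nor a rank condition on unconditional moments. A rank-score correction with sequentially chosen weights then yields asymptotically normal estimates for every covariate profile. Conversely, every statistical query algorithm has cost $p^{\Omega(\log(1/\lambda)/\log\log(1/\lambda))}$, although the statistical price of a weak instrument is only a factor $\lambda^{-2}$ in the sample size.
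\end{abstract}

\section{Introduction}

\subsection{Motivation}

Let $Q_d(\tau;z)$ be the $\tau$th quantile of the potential outcome under treatment $d\in\{0,1\}$ among individuals with covariates $z\in\R^p$. The heterogeneous quantile treatment effect (HQTE) is
\[
\alpha(\tau;z)=Q_1(\tau;z)-Q_0(\tau;z).
\]
Giessing and Wang (2021) develop inference on $\alpha(\tau;z)$ when both quantile functions are sparse and linear and the treatment is unconfounded. They fit a penalized quantile regression in each arm and remove its bias with weighted rank-scores. The first open problem they list is to replace unconfoundedness by the instrumental variable model of Chernozhukov and Hansen (2005). This is the relevant model for trials with non-compliance. It is also the natural one for their case study, in which a genetic variant stands in for the use of statins.

Neither step of their method carries over. The pilot estimate no longer solves a convex program, and the usual remedy, a grid search over the endogenous coefficients, would have to range over $p$ dimensions. The bias correction needs instruments with an invertible Jacobian. The usual instruments, covariates interacted with the randomized assignment, can fail to identify the effect even when the assignment is relevant at every covariate value (Example~\ref{ex:fail}).

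This leaves a basic question. \emph{If the HQTE is identified at every covariate value, can it be estimated in polynomial time?} We show that it can, for an instrument of any fixed strength. We also show that, for statistical query algorithms, the degree of the polynomial must grow as the instrument weakens, at almost exactly the rate at which it grows for our estimator.

\subsection{Contribution and outline of the paper}

Section~\ref{sec:frame} introduces the model and the instrument strength $\lambda$. Our contributions are as follows.

\begin{itemize}
\item \emph{Statistical methodology:} We avoid any non-convex search over regression vectors. We forecast the two conditional quantiles of each individual in turn, so that the rank-scores stay uncorrelated with polynomials in the covariates and the forecasts. Each forecast solves a linear program. We then regress the forecasts on the covariates and debias with sequentially chosen signs as weights (Section~\ref{sec:method}).

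\item \emph{Statistical theory:} Polynomials of degree $O(\log(1/\lambda))$ suffice, and the estimator converges at the rate $\lambda^{-1}\sqrt{s\log(np)/n}$ (Theorem~\ref{thm:rate}). This rate is minimax when $\log n\lesssim\log p$. The debiased HQTE is asymptotically normal for every $z\neq0$, with no sparsity assumption on $z$ or on an inverse Jacobian (Theorem~\ref{thm:normal}). Both results extend to finitely many treatments (Theorem~\ref{thm:multi}).

\item \emph{Computational lower bound:} No statistical query algorithm improves the exponent $\log(1/\lambda)$ by more than a factor of order $\log\log(1/\lambda)$ (Theorem~\ref{thm:lower}). Thus a mildly weak instrument can make the problem super-polynomially hard for such algorithms while it remains statistically easy.

\item \emph{Technical results:} The upper bound rests on a polynomial inequality that certifies identification (Lemma~\ref{lem:cert}). The lower bound rests on an explicit model with a non-zero HQTE in which any $k$ covariates are independent of outcome, treatment and instrument (Lemma~\ref{lem:hard}). All proofs are in the Supplementary Materials.
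\end{itemize}

\subsection{Prior and related work}

High-dimensional inference on the HQTE is studied by Giessing and Wang (2021) and Sun and Xia (2025), in both cases for an exogenous treatment. Abadie, Angrist and Imbens (2002) use an instrument but target a different parameter, the effect on compliers.

Computation is a long-standing obstacle in instrumental variable quantile regression. Chernozhukov and Hansen (2006) search a grid over the endogenous coefficients. Chen, Huang and Tien (2021) allow many controls but keep the endogenous part low-dimensional. Chen and Lee (2018) use mixed-integer programming. Kaido and W\"uthrich (2021) obtain fast algorithms under a contraction condition and use nested root-finding without it. The closest work on complexity is Zhu (2018). He proves that minimizing the GMM criterion is NP-hard on worst-case data sets, and he shows that an iteration converges quickly from a sufficiently accurate starting value, which he computes by mixed-integer programming. Our results differ from these in three respects.

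First, our algorithm has a global polynomial-time guarantee under conditions on the observable conditional densities. We know of no earlier guarantee of this kind with many endogenous regressors. Second, the cited methods start from a fixed set of unconditional moments that is assumed to identify the parameter, and we make no such assumption. Third, our lower bound concerns the estimation of a well-specified and identified model, whatever criterion is used.

We borrow several tools. Controlling a vector of running sums through a sequence of games is due to Blackwell (1956), and the hyperbolic cosine potential to Spencer (1977). Our forecasting step follows the template of calibrated forecasting (Foster and Vohra, 1998; Vovk, Takemura and Shafer, 2005), in the minimax form of Gupta et al.\ (2022). Gollakota et al.\ (2023) use calibration to learn single-index models. Hiding a function without low-degree Fourier coefficients on random coordinates is a standard route to statistical query bounds (Blum et al., 1994; Dachman-Soled et al., 2015), and our first-moment version of the argument parallels Diakonikolas et al.\ (2023). Diakonikolas and Kane (2022) prove a super-polynomial bound in the same spirit for halfspaces with Massart noise. What is specific to the present problem is the certificate that turns calibration into consistency, the sign weights, and the hard distribution.

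\section{Causal framework and identification}\label{sec:frame}

We observe an outcome $Y$, a treatment $D\in\{0,1\}$, an instrument $Z\in\{0,1\}$ and covariates $X\in\R^p$. The level $\tau\in(0,1)$ is fixed throughout.

\begin{condition}[Randomized instrument]\label{c:iv}
$\PP(Z=1\mid X)=1/2$ and $\PP\{Y\le Q_D(\tau;X)\mid X,Z\}=\tau$.
\end{condition}

Chernozhukov and Hansen (2005, Theorem 1) derive the second identity from exclusion, independence and rank similarity. It allows the treatment to depend on the potential outcomes.

\begin{condition}[Sparse linear quantiles at one level]\label{c:lin}
$Q_d(\tau;x)=x'\theta_d$ with $\|\theta_d\|_0\le s$ for $d\in\{0,1\}$, where $1\le s\le p$.
\end{condition}

Hence $\alpha(\tau;z)=z'(\theta_1-\theta_0)$. We write $\theta=(\theta_0',\theta_1')'$ and $R=((1-D)X',DX')'$, so that $R'\theta=X'\theta_D$. Other vectors in $\R^{2p}$ are split into two blocks in the same way.

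Let $f_{dj}(y|x)$ be the density of $\PP(Y\in dy,\,D=d\mid X=x,\,Z=j)$, and put
\[
g_d=\tfrac12(f_{d0}+f_{d1}),\qquad \kappa_d=\tfrac12(f_{dd}-f_{d,1-d}).
\]
If there are no defiers, then $2\kappa_d$ is the share of compliers times the density of their potential outcome under $d$ (Imbens and Rubin, 1997). Fix $M\ge2$ and $\lambda\in(0,1/2]$, and let $I_d(x)=\{y:|y-x'\theta_d|\le1/M\}$.

\begin{condition}[Relevance]\label{c:rel}
For both $d$ and almost every $x$, $\kappa_d(\cdot|x)\ge0$ everywhere and $\kappa_d(\cdot|x)\ge\lambda$ on $I_d(x)$.
\end{condition}

Since $f_{00}f_{11}-f_{01}f_{10}=2(g_0\kappa_1+g_1\kappa_0)$, this is a quantitative form of the conditional rank condition of Chernozhukov and Hansen (2005).

For a candidate pair of quantiles $q=(q_0,q_1)$ define the rank-score vector
\[
\psi(q)=(\one\{Y\le q_D\}-\tau)\,(1,\;2Z-1)'.
\]
Let $G_d$ and $K_d$ be the integrals of $g_d$ and $\kappa_d$ from $-\infty$. Suppressing $X$ on the right,
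\begin{equation}\label{eq:r}
r(q|X):=\E[\psi(q)\mid X]=\big(G_0(q_0)+G_1(q_1)-\tau,\;\;K_1(q_1)-K_0(q_0)\big)'.
\end{equation}
This vanishes at $q=(X'\theta_0,X'\theta_1)$. Therefore, with $\delta_d=q_d-X'\theta_d$,
\begin{equation}\label{eq:secant}
r_1=\bar g_0\delta_0+\bar g_1\delta_1,\qquad r_2=\bar\kappa_1\delta_1-\bar\kappa_0\delta_0,
\end{equation}
where bars denote averages over the segment between $X'\theta_d$ and $q_d$. Errors of equal sign are detected by $r_1$, and errors of opposite sign by $r_2$. This identifies the HQTE. The difficulty is that the four slopes in \eqref{eq:secant} are unknown functions of all $p$ covariates and cannot be estimated.

\section{Methodology}\label{sec:method}

\subsection{The forecasting and debiasing procedure}

We split the data into three independent samples of size $n$, and assume $n,p\ge2$. Put $\ell=4\log(np)$, $L=2M^2$ and $B=M/\lambda$. Let $k$ be the smallest positive odd integer with
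\begin{equation}\label{eq:k}
(1-L^{-2})^{k+1}\le\lambda/(8L^8).
\end{equation}
For fixed $M$ we have $k=O(\log(1/\lambda))$. The function $\sinh$ acts entrywise, and $\sgn(0)=1$.

\textbf{Step 1.} Use the first sample. Let $\eta=\sqrt{k\ell/n}$, and let $\mathcal G$ be the equispaced grid on $[-1,1]$ with $\lceil4M/\eta\rceil$ cells, each of length $\omega$. Let $\mathcal R$ be the polytope of all maps $r:\mathcal G^2\to\R^2$ of the form \eqref{eq:r} in which $G_0,G_1,K_0,K_1$ vanish at $-1$, have increments in $[0,M\omega]$, and satisfy
\[
G_0(1)+G_1(1)=1,\qquad K_0(1)=K_1(1).
\]
Let $\Phi(q,x)\in\R^{(p+2)^k}$ be the $k$th tensor power of $(q_0,q_1,x')'$. Starting from $S_0=0$, compute for $i=1,\dots,n$
\begin{align}
\Lambda_i(q)&=\sinh(\eta S_{i-1})'\,\Phi(q,X_i)\in\R^2,\nonumber\\
\mu_i&\in\arg\min_{\mu}\,\max_{r\in\mathcal R}\int\Lambda_i(q)'r(q)\,\mu(dq),\label{eq:game}\\
S_i&=S_{i-1}+\int\Phi(q,X_i)\,\psi_i(q)'\,\mu_i(dq).\nonumber
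\end{align}
Here $\mu$ ranges over probability measures on $\mathcal G^2$. The forecast for individual $i$ is $\bar q_i=\int q\,\mu_i(dq)$.

\textbf{Step 2.} For each $d$, minimize $\sum_i|\bar q_{id}-X_i't|$ over $\|t\|_1\le M\sqrt s$, and keep the $s$ entries of largest absolute value. Call the result $\theta^{(0)}\in\R^{2p}$.

\textbf{Step 3.} We first define a \emph{debiasing map}. Its inputs are a unit vector $a\in\R^{2p}$, a pilot $\tilde\theta$ and a fresh batch of $n'$ observations. Put
\[
h=(s\ell/n')^{1/3},\qquad \eta'=\sqrt{\ell h/(4MB^2n')},\qquad H_i=(2h)^{-1}\one\{|Y_i-R_i'\tilde\theta|\le h\}.
\]
Starting from $U_0=0\in\R^{2p}$, compute for $i=1,\dots,n'$
\begin{equation}\label{eq:weights}
v_i=\sinh(\eta'U_{i-1}),\qquad w_i=B\,\sgn(X_i'v_{i,Z_i}),\qquad U_i=U_{i-1}+a-w_iH_iR_i,
\end{equation}
where $v_{i,0},v_{i,1}$ are the blocks of $v_i$. The output is
\[
\DB(a,\tilde\theta)=a'\tilde\theta+\frac1{n'}\sum_{i=1}^{n'}w_i\big(\tau-\one\{Y_i\le R_i'\tilde\theta\}\big).
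\]
Now let $n_0=\lceil C_0s^3\lambda^{-4}\ell\rceil$, where $C_0$ is large and depends only on $M$. Cut the second sample into as many batches of sizes $n_t=2^tn_0$, $t=1,\dots,T$, as fit. On batch $t$, apply $\DB(\cdot,\theta^{(t-1)})$ to all $2p$ coordinate vectors. Keep the $s$ entries of largest absolute value in each block to obtain $\theta^{(t)}$. Set $\hat\theta=\theta^{(T)}$.

\textbf{Step 4.} On the third sample, with $a_z=(-z',z')'/(\sqrt2\|z\|_2)$, compute
\[
\hat\alpha(\tau;z)=\sqrt2\,\|z\|_2\,\DB(a_z,\hat\theta).
\]
The 95\% confidence interval is $\hat\alpha(\tau;z)\pm1.96\,B\|z\|_2\sqrt{2\tau(1-\tau)/n}$.

\subsection{Heuristic explanation in terms of a sequence of games}

Suppose that the conditional law of individual $i$ were revealed before the forecast. We could then report a zero of \eqref{eq:r}, and the rank-scores would have mean zero. The admissible maps $r$ form a convex set. By the minimax theorem, a randomized forecast therefore controls any one given linear combination of expected rank-scores without knowledge of the law. Step 1 always picks the combination that emphasizes the largest accumulated imbalances.

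In the end, the rank-scores are nearly uncorrelated with every form of degree $k$ in $(q,X)$. Among these forms are the powers of the errors $\delta_1\pm\delta_0$, although we do not know which ones they are. Lemma~\ref{lem:cert} shows that this forces the errors to be small.

The weights in Step 3 rest on an elementary inequality. For real $\delta_0,\delta_1$ and non-negative $\bar f_{dj}$,
\begin{equation}\label{eq:sign}
\frac12\sum_{d,j}\sgn(\delta_j)\,\bar f_{dj}\,\delta_d\;\ge\;\sum_d\frac{\bar f_{dd}-\bar f_{d,1-d}}2\,|\delta_d|.
\end{equation}
Thus $\sgn(X'v_Z)$ is a relevant instrument in direction $v$, whatever the densities are. No fixed set of instruments has to work in all directions, because \eqref{eq:weights} responds to one direction at a time.

\section{Theoretical analysis}\label{sec:theory}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $M$.

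\subsection{Regularity conditions}

\begin{condition}[Predictors]\label{c:x}
$\|X\|_\infty\le1$, and for all $v\in\R^p$, $\E|X'v|\ge\|v\|_2/M$ and $\E(X'v)^2\le M\|v\|_2^2$.
\end{condition}

\begin{condition}[Conditional densities]\label{c:f}
$|Y|\le1$ and $f_{dj}\le M$. On $I_d(x)$, the functions $f_{dj}(\cdot|x)$ are $M$-Lipschitz and $g_d(\cdot|x)\ge1/M$.
\end{condition}

Let $\mathcal P(s,\lambda,M)$ be the class of laws that satisfy Conditions~\ref{c:iv}--\ref{c:f}. The dependence of the densities on $x$ is otherwise unrestricted. The conditions imply $|X'\theta_d|\le1$, and hence
\begin{equation}\label{eq:norms}
\|\theta_d\|_2\le M,\qquad\|\theta_d\|_1\le M\sqrt s.
\end{equation}

\begin{remark}[On the normalizations]
Only the target quantiles need to be bounded. If $|X'\theta_d|\le1/4$ and $M\ge4$, replace outcomes above $1/2$ by uniform draws from $[1/2,1]$, and treat the lower tail symmetrically. Similarly, any instrument $\tilde Z\in[0,1]$ with known conditional mean $e(X)$ can be used. One draws $Z$ with success probability $(1+\tilde Z-e(X))/2$ and imposes Condition~\ref{c:rel} on the result.
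\end{remark}

\subsection{An example in which the usual moments fail}

\begin{example}[A continuum of false solutions]\label{ex:fail}
Let $\tau=1/2$ and $X=(1,W)'$, with $W$ uniform on $\{-1,-\frac12,\frac12,1\}$. For $|y|\le1/2$ let the densities be constant in $y$, with values at the four points given by
\[
g_0=(2,32,2,1)/100,\qquad g_1=(12,2,1,1)/100,\qquad \kappa_d(W)=g_d(-W)/100.
\]
For $1/2<|y|\le1$ use the values $1/2-g_d$ and $1/100-\kappa_d$. All our conditions hold with $\theta=0$ and suitable constants.

Consider the candidates $q=(\epsilon W,\epsilon)$ with $|\epsilon|\le1/2$. By \eqref{eq:secant}, $r_1$ is proportional to $(5,-7,1,1)$ and $r_2$ to $(1,1,-7,5)$. Both are orthogonal to $1$ and $W$. Hence all these candidates solve the population moment equations with instruments $(X,ZX)$.
\end{example}

\subsection{Rate of convergence and asymptotic normality}

We count arithmetic operations and evaluations of the exponential function at unit cost.

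\begin{theorem}[Estimation in polynomial time]\label{thm:rate}
Suppose that Conditions~\ref{c:iv}--\ref{c:f} hold and that $n\ge(Cs/\lambda)^{2k+2}\ell$, where $k\le C\log(1/\lambda)$ is given by \eqref{eq:k}. Then Steps 1--4 take time $(p+2)^k(np)^{O(1)}$, and with probability at least $1-C/n$,
\[
\|\hat\theta-\theta\|_2\le\frac C\lambda\sqrt{\frac{s\log(np)}n}.
\]
\end{theorem}

For fixed $\lambda$ and $M$, the running time is polynomial and the required sample size is $s^{O(1)}\log(np)$. In particular, $p$ may be much larger than $n$.

\begin{theorem}[Asymptotic normality of the debiased HQTE]\label{thm:normal}
Fix $M$ and $\tau$, and let the law, $p$, $s$, $\lambda$ and $z\ne0$ vary with $n$. Suppose that Conditions~\ref{c:iv}--\ref{c:f} hold and that $(s\ell)^{5/2}=o(n\lambda^4)$. Let $\hat\theta$ be any estimator with $s$-sparse blocks that is independent of the third sample and satisfies $\|\hat\theta-\theta\|_2=O_p(\lambda^{-1}\sqrt{s\ell/n})$. Then
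\[
\frac{\sqrt n\,\big(\hat\alpha(\tau;z)-\alpha(\tau;z)\big)}{B\|z\|_2\sqrt{2\tau(1-\tau)}}\leadsto N(0,1).
\]
\end{theorem}

Step 4 is a single pass over the data and takes time $O(np)$. The next two lemmas are the main ingredients of these theorems.

\begin{lemma}[Polynomial certificate of identification]\label{lem:cert}
Let $r_1,r_2$ be given by \eqref{eq:secant} with $\bar g_d\in[1/L,L]$ and $\bar\kappa_d\in[\lambda/L,L]$. For $k$ as in \eqref{eq:k} and all $\delta\in\R^2$,
\[
2L^4(\delta_1+\delta_0)^k\,r_1+(\delta_1-\delta_0)^k\,r_2\;\ge\;2^{-k}\|\delta\|_1^{k+1}.
\]
\end{lemma}

\begin{lemma}[Bahadur-type representation]\label{lem:bahadur}
Suppose that Conditions~\ref{c:iv}--\ref{c:f} hold. Let $\tilde\theta$ be fixed with $s$-sparse blocks, put $\epsilon=\|\tilde\theta-\theta\|_2$, and assume $2\sqrt s\,\epsilon+h\le1/M$. For every unit vector $a$,
\[
\DB(a,\tilde\theta)-a'\theta=\frac1{n'}\sum_{i=1}^{n'}w_i\big(\tau-\one\{Y_i\le R_i'\theta\}\big)+e_1+e_2,
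\]
where $\E e_1^2\le CB^2\epsilon/n'$, and $|e_2|\le CB(h+\epsilon)\epsilon$ with probability at least $1-8pe^{-\ell}$. The sum of the first two terms on the right is at most $CB\sqrt{\ell/n'}$ in absolute value, with probability at least $1-2e^{-\ell}$.
\end{lemma}

\subsection{The computational cost of a weak instrument}

We first record what is possible when computation is free.

\begin{proposition}[Statistical benchmark]\label{prop:stat}
\leavevmode
\begin{itemize}
\item[(i)] For every $n$ there is an estimator with $s$-sparse blocks whose $\ell_2$-error is at most $C\lambda^{-1}\sqrt{s\ell/n}$ with probability at least $1-1/n$, uniformly over $\mathcal P(s,\lambda,M)$.
\item[(ii)] Let $\tau=1/2$, $M\ge8$, $\lambda\le1/32$, $4\le s\le\sqrt p$ and $n\lambda^2\ge s^2\log p$. Every estimator of $\theta_1-\theta_0$ has $\ell_2$-error at least $c\lambda^{-1}\sqrt{s(\log p)/n}$ with probability at least $c$ under some law in $\mathcal P(s,\lambda,M)$.
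\end{itemize}
\end{proposition}

A \emph{statistical query algorithm} (Kearns, 1998) accesses the law $P$ through an oracle. It adaptively submits functions $\varphi(Y,D,Z,X)\in[-1,1]$. The oracle returns $\E_P\varphi$ up to an arbitrary error of size at most $t$, called the tolerance. The model describes methods that work with sample averages, such as gradient methods and iterations on moment equations. A sample of size $n$ corresponds to $t\asymp n^{-1/2}$.

\begin{theorem}[Computational lower bound]\label{thm:lower}
There are absolute constants $c,\lambda_0>0$ such that the following holds. Let $\tau=1/2$, $\lambda\le\lambda_0$, $s\ge\log^{12}(1/\lambda)$ and $p\ge\log^{48}(1/\lambda)$. Suppose that a randomized statistical query algorithm makes at most $J$ queries of tolerance $t$. Suppose that, for every law in $\mathcal P(s,\lambda,8)$ and every oracle, it estimates $\theta_1-\theta_0$ with $\ell_2$-error at most $c/\log(1/\lambda)$ with probability at least $1/2$. Then
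\[
J/t\;\ge\;p^{\,c\log(1/\lambda)/\log\log(1/\lambda)}.
\]
If the algorithm is required to succeed only when $X$ is uniform on $\{-1,1\}^p$, then $J/t\ge p^{\,c\log^{1/12}(1/\lambda)}$.
\end{theorem}

For $\lambda\ge1/p$, Theorem~\ref{thm:rate} reaches this accuracy with time and sample size $p^{O(\log(1/\lambda))}$. The two exponents differ only by the factor $\log\log(1/\lambda)$.

\begin{example}[A super-polynomial gap]
Let $p=n$, $s=\lceil\log^{12}n\rceil$ and $\lambda=n^{-1/10}$. By Proposition~\ref{prop:stat} and Theorem~\ref{thm:normal}, $\theta$ can be estimated at the rate $n^{-2/5}$ up to logarithms, and valid confidence intervals of length $O(\|z\|_2n^{-2/5})$ exist. A statistical query algorithm needs $J/t\ge n^{c\log n/\log\log n}$ to reach error $c/\log n$.
\end{example}

Theorem~\ref{thm:lower} follows from the next lemma, in which $k$ is a free parameter.

\begin{lemma}[A treatment effect that no $k$ covariates reveal]\label{lem:hard}
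For every large integer $k$ there is a law with the following properties, where $m=4k^2+k^{12}$ and $c,C$ are absolute constants.
\begin{itemize}
\item[(i)] $X\in\{-1,1\}^m$, and the law belongs to $\mathcal P(m,k^{-Ck},8)$ with $\tau=1/2$.
\item[(ii)] $\|\theta_1-\theta_0\|_2\ge c/k$.
\item[(iii)] Given $(Y,D,Z)$, any $k$ coordinates of $X$ are independent fair signs.
\end{itemize}
The same holds with $X$ uniform on $\{-1,1\}^m$ if $k^{-Ck}$ is replaced by $\exp(-Ck^{12})$.
\end{lemma}

\begin{remark}[The hard laws are causal models]
In the construction, $\kappa_d>0$ on all of $[-1,1]$. Given $X$, let $Y_0$ have sub-density $2\kappa_0$ among compliers and $f_{01}$ among never-takers, and let $Y_1$ have sub-density $f_{10}$ among always-takers. Link the potential outcomes by $Y_1=K_1^{-1}(K_0(Y_0))$, as in Vuong and Xu (2017). This model is rank invariant, has no defiers, has conditional medians $X'\theta_d$, and generates the observed law.
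\end{remark}

\begin{remark}[The source of the difficulty]
The phenomenon does not arise for means. If $\E[Y-X'\theta_D\mid X,Z]=0$, then $\theta_1-\theta_0$ solves a linear system with the positive definite matrix $\E[(2Z-1)DXX']$.

It also requires uneven compliance. If $\kappa_d\le\bar\lambda$ everywhere, we may apply Lemma~\ref{lem:cert} to $r_2/\bar\lambda$, with $\lambda/\bar\lambda$ in place of $\lambda$. The proof of Theorem~\ref{thm:rate} then goes through with $k\le C\log(2\bar\lambda/\lambda)$, at the cost of a further factor $\lambda^{-2}$ in the sample size.
\end{remark}

\subsection{More than two treatments}

The procedure uses the binary structure only to obtain an explicit degree.

\begin{theorem}[Finitely many treatments]\label{thm:multi}
Let $D,Z\in\{1,\dots,A\}$ with $\PP(Z=j\mid X)=1/A$ and $\PP(Y\le X'\theta_D\mid X,Z)=\tau$. Suppose that $\|\theta_d\|_0\le s$, $|X'\theta_d|\le1/2$ and Condition~\ref{c:x} holds. Suppose that on $[-1,1]$ the vector $(f_{dj}(\cdot|x))_{j\le A}$ is $M$-Lipschitz and takes values in a known polytope $\mathcal C_d\subset\R^A$. Finally, suppose that every matrix whose $d$th column lies in $\mathcal C_d$ for all $d$ is invertible.

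Then a modification of Steps 1--4 runs in polynomial time and satisfies the statistical conclusions of Theorems~\ref{thm:rate} and~\ref{thm:normal}, the latter for any pair of treatments, with $\lambda$ replaced by $1$. The numbers $k,B,C$ and the exponent of the running time depend only on $M$ and $\mathcal C_1,\dots,\mathcal C_A$.
\end{theorem}

\section{Discussion}

With a randomized instrument of fixed strength, our conditions for identification at each covariate value suffice for estimation and inference in polynomial time. The strength of the instrument enters the statistical error as a factor, but it enters the running time as an exponent.

Several questions remain. First, the upper and lower exponents differ by $\log\log(1/\lambda)$, and the lower bound covers statistical query algorithms only. Second, our constants are far too large for practical use, and the procedure takes bounds on $s$, $\lambda$ and $M$ as inputs. A version that raises the degree only when the data require it would be valuable. Third, our intervals are pointwise in $\tau$, and their variance is set by the worst-case strength $\lambda$. We make no claim of semiparametric efficiency.

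\newpage
\appendix
\begin{center}{\Large Supplementary Materials}\end{center}

\section{Overview of technical results}

Section~\ref{s:aux} proves a balancing lemma and uses it to show that the pilot estimate is consistent. Section~\ref{s:upper} analyzes the debiasing map and proves Theorems~\ref{thm:rate}, \ref{thm:normal} and~\ref{thm:multi} and Proposition~\ref{prop:stat}. Section~\ref{s:lower} proves the computational lower bound and can be read on its own.

\section{The forecasting problem}\label{s:aux}

\begin{lemma}[Sequential balancing]\label{lem:balance}
Let $\xi_1,\dots,\xi_n\in\R^N$ be adapted to $(\mathcal F_i)$, with partial sums $S_i$ and conditional means $\bar\xi_i=\E[\xi_i\mid\mathcal F_{i-1}]$. Let $\sigma,u>0$, $\eta=\sqrt{u/(n\sigma^2)}$ and $\Psi_i=\sum_l\cosh(\eta S_{il})$. Suppose that for all $i$ and $l$,
\[
\eta|\xi_{il}|\le1,\qquad\E[\xi_{il}^2\mid\mathcal F_{i-1}]\le\sigma^2,\qquad\sinh(\eta S_{i-1})'\bar\xi_i\le\eta\sigma^2\Psi_{i-1}.
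\]
Then $\|n^{-1}\sum_i\bar\xi_i\|_\infty\le5\sigma\sqrt{u/n}$ with probability at least $1-4Ne^{-u}$.
\end{lemma}

\begin{lemma}[Consistency of the pilot]\label{lem:pilot}
Under Conditions~\ref{c:iv}--\ref{c:f}, if $k\ell\le n$, then with probability at least $1-2/n$,
\[
\|\theta^{(0)}-\theta\|_2\le C\sqrt s\,(\ell/n)^{1/(2k+2)}.
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:balance}}]
For $|t|\le1$ we have $e^t\le1+t+t^2$, and so $\cosh(x+t)\le(1+t^2)\cosh x+t\sinh x$. Therefore
\[
\E[\Psi_i\mid\mathcal F_{i-1}]\le(1+2\eta^2\sigma^2)\Psi_{i-1},\qquad\E\Psi_n\le Ne^{2u}.
\]
Since $\exp(\eta\|S_n\|_\infty)\le2\Psi_n$, Markov's inequality gives $\eta\|S_n\|_\infty\le3u$ outside an event of probability $2Ne^{-u}$.

The same bound on $e^t$ gives $\E[\exp\{\pm\eta(\xi_{il}-\bar\xi_{il})\}\mid\mathcal F_{i-1}]\le e^{\eta^2\sigma^2}$. Hence $\eta\|S_n-\sum_i\bar\xi_i\|_\infty\le2u$ outside another event of probability $2Ne^{-u}$. Add the two bounds and divide by $n\eta$.
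\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cert}}]
Put $u=\delta_1+\delta_0$, $v=\delta_1-\delta_0$ and $\gamma=1/(2L^2)$. Then $\|\delta\|_1=\max(|u|,|v|)$, and by homogeneity we may assume that this equals one. Write
\[
r_1=\bar g\,(u+\beta_1v),\qquad r_2=\bar\kappa\,(v+\beta_2u),
\]
where $\bar g=(\bar g_0+\bar g_1)/2$ and $\bar\kappa=(\bar\kappa_0+\bar\kappa_1)/2$. Here $|\beta_1|=|\bar g_1-\bar g_0|/(\bar g_0+\bar g_1)\le1-2\gamma$ and $|\beta_2|\le1$. Since $k$ is odd,
\[
\mathbf I:=2L^4u^kr_1\ge2L^4\bar g\,|u|^k\big(|u|-(1-2\gamma)|v|\big),\qquad
\mathbf{II}:=v^kr_2\ge\bar\kappa\,|v|^k(|v|-|u|).
\]

\textbf{Case $|u|=1$.} Here $\mathbf I\ge2L$ and $\mathbf{II}\ge-L$.

\textbf{Case $|v|=1$ and $|u|\ge1-\gamma$.} Here $\mathbf{II}\ge0$ and $\mathbf I\ge L(1-\gamma)^k\ge2^{-k}$.

\textbf{Case $|v|=1$ and $|u|<1-\gamma$.} Here $\mathbf{II}\ge\lambda/(2L^3)$. The term $\mathbf I$ can be negative only if $|u|\le1-2\gamma$, so by \eqref{eq:k},
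\[
\mathbf I\ge-2L^5(1-2\gamma)^{k+1}\ge-\lambda/(4L^3).
\]
The sum is therefore at least $\lambda/(4L^3)\ge2L^5(1-2\gamma)^{k+1}\ge2^{-k}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:pilot}}]
\textbf{The value of the game.} We claim that every $r\in\mathcal R$ has a grid point with $\|r(q)\|_\infty\le M\omega$. Walk from $(-1,-1)$ to $(1,1)$, raising one coordinate by $\omega$ at each step. Raise $q_0$ if $r_2>0$, raise $q_1$ if $r_2<0$, and raise any coordinate below $1$ if $r_2=0$.

These moves are possible. Indeed, $r_2>0$ implies $K_0(q_0)<K_1(1)=K_0(1)$ and so $q_0<1$, and the other case is symmetric. Along the walk $|r_2|\le M\omega$, while $r_1$ increases from $-\tau$ to $1-\tau$ in steps of at most $M\omega$. This proves the claim.

Let $\Psi_{i-1}$ be the sum of the entries of $\cosh(\eta S_{i-1})$. Since $\|\Phi\|_\infty\le1$, we have $\|\Lambda_i(q)\|_1\le\Psi_{i-1}$. By the minimax theorem, the value of \eqref{eq:game} is
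\begin{equation}\label{eq:value}
\max_{r\in\mathcal R}\min_{q\in\mathcal G^2}\Lambda_i(q)'r(q)\le M\omega\Psi_{i-1}\le\eta\Psi_{i-1}/2.
\end{equation}

\textbf{Calibration.} Let $\mathcal F_i$ be generated by $X_1,\dots,X_n$ and the first $i$ observations, and let $\xi_i=S_i-S_{i-1}$. The measure $\mu_i$ is $\mathcal F_{i-1}$-measurable, so
\[
\bar\xi_i=\int\Phi(q,X_i)\,r(q|X_i)'\,\mu_i(dq).
\]
The restriction of $r(\cdot|X_i)$ to the grid lies in $\mathcal R$. In particular, $K_1(1)-K_0(1)=\E[2Z-1\mid X]=0$. By \eqref{eq:value}, Lemma~\ref{lem:balance} applies with $\sigma=1$, $u=k\ell$ and $N=2(p+2)^k$. Hence, with probability at least $1-1/n$, all entries of $n^{-1}\sum_i\bar\xi_i$ are at most $5\sqrt{k\ell/n}$ in absolute value.

\textbf{Accuracy of the forecasts.} Put $\delta_i(q)=q-(X_i'\theta_0,X_i'\theta_1)$. The segment between $X_i'\theta_d$ and $q_d$ has length at most $2$, so at least a fraction $1/(2M)$ of it lies in $I_d(X_i)$. Thus the slopes in \eqref{eq:secant} satisfy the bounds of Lemma~\ref{lem:cert}.

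By \eqref{eq:norms}, the sum and the difference of the two entries of $\delta_i(q)$ are linear forms in $(q,X_i)$ with coefficients of $\ell_1$-norm at most $3M\sqrt s$. Their $k$th powers are therefore linear forms in $\Phi(q,X_i)$ with coefficients of $\ell_1$-norm at most $(3M\sqrt s)^k$. These coefficients do not depend on $i$ or $q$. Lemma~\ref{lem:cert} and H\"older's inequality give
\[
\frac1n\sum_i\int\|\delta_i(q)\|_1^{k+1}\mu_i(dq)\le2^k\cdot3L^4(3M\sqrt s)^k\cdot5\sqrt{k\ell/n}.
\]
By Jensen's inequality, $n^{-1}\sum_i\|\delta_i(\bar q_i)\|_1\le\epsilon_1:=C\sqrt s(\ell/n)^{1/(2k+2)}$.

\textbf{Conclusion.} Let $\check\theta_d$ be the minimizer in Step 2. Since $\theta_d$ is feasible, $n^{-1}\sum_i|X_i'(\check\theta_d-\theta_d)|\le2\epsilon_1$. Symmetrization, contraction and the bounded differences inequality give, with probability at least $1-1/n$,
\[
\sup_{\|v\|_1\le1}\Big|\frac1n\sum_i|X_i'v|-\E|X'v|\Big|\le C\sqrt{\ell/n}.
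\]
By Condition~\ref{c:x}, $\|\check\theta_d-\theta_d\|_2\le C(\epsilon_1+\sqrt{s\ell/n})\le C\epsilon_1$. Passing to the nearest $s$-sparse vector at most doubles this error.
\end{proof}

\section{Proofs of the statistical results}\label{s:upper}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:bahadur}}]
Let $\Delta=\tilde\theta-\theta$, so that $\|\Delta\|_1\le2\sqrt s\,\epsilon$. Write $\E_i$ for expectation given the first $i-1$ observations, and put $s_{ij}=\sgn(X_i'v_{i,j})$. Let $\tilde f_{dj}$ be the average of $f_{dj}(\cdot|X_i)$ over $[X_i'\tilde\theta_d-h,\,X_i'\tilde\theta_d+h]$. Let $\bar f_{dj}$ be its average between $X_i'\theta_d$ and $X_i'\tilde\theta_d$. Both intervals lie in $I_d(X_i)$, so
\begin{equation}\label{eq:lip}
|\tilde f_{dj}-\bar f_{dj}|\le M(h+|X_i'\Delta_d|).
\end{equation}

\textbf{Balance.} Let $\xi_i=a-w_iH_iR_i$ and $\bar\xi_i=\E_i\xi_i$. By \eqref{eq:sign} and Conditions~\ref{c:rel} and~\ref{c:x},
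\[
\E_i[w_iH_iR_i'v_i]=\frac B2\,\E_i\sum_{d,j}s_{ij}\tilde f_{dj}X_i'v_{i,d}\ge B\lambda\sum_d\E_i|X_i'v_{i,d}|\ge\|v_i\|_2\ge a'v_i.
\]
Hence $v_i'\bar\xi_i\le0$. Also $\|\xi_i\|_\infty\le B/h$, and $\eta'B/h\le1$ because $n'h\ge\ell$. Since $\E H_i^2\le M/h$, each entry of $\xi_i$ has conditional second moment at most $\sigma^2=4MB^2/h$. Lemma~\ref{lem:balance} with $u=\ell$ and $N=2p$ shows that, with probability at least $1-8pe^{-\ell}$,
\begin{equation}\label{eq:imb}
\Big\|\frac1{n'}\sum_i\bar\xi_i\Big\|_\infty\le CB\sqrt{\frac{\ell}{n'h}}=\frac{CBh}{\sqrt s}.
\end{equation}

\textbf{Bound on $e_1$.} Put $\zeta_i=w_i(\one\{Y_i\le R_i'\theta\}-\one\{Y_i\le R_i'\tilde\theta\})$. The stated expansion holds with
\[
e_1=\frac1{n'}\sum_i(\zeta_i-\E_i\zeta_i),\qquad e_2=a'\Delta+\frac1{n'}\sum_i\E_i\zeta_i.
\]
We have $\E_i\zeta_i^2\le B^2M\sum_d\E|X'\Delta_d|\le CB^2\epsilon$, which gives the bound on $\E e_1^2$.

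The weight $w_i$ depends only on the past and on $(X_i,Z_i)$. By Condition~\ref{c:iv}, the leading term is therefore also an average of martingale differences. All these differences are bounded by $2B$, so Azuma's inequality gives the last claim of the lemma.

\textbf{Bound on $e_2$.} We have $\E_i\zeta_i=-(B/2)\,\E_i\sum_{d,j}s_{ij}\bar f_{dj}X_i'\Delta_d$. Therefore
\[
e_2=\frac1{n'}\sum_i\bar\xi_i'\Delta+\frac B{2n'}\sum_i\E_i\sum_{d,j}s_{ij}(\tilde f_{dj}-\bar f_{dj})X_i'\Delta_d.
\]
The first term is at most $CBh\epsilon$ in absolute value by \eqref{eq:imb}. The second is at most $CB(h\epsilon+\epsilon^2)$ by \eqref{eq:lip} and Condition~\ref{c:x}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rate}}]
\textbf{One refinement.} Suppose that a vector is within $x$ of $\theta_d$ in $\ell_\infty$, and keep its $s$ largest entries. If a coordinate in the support of $\theta_d$ is dropped, then a coordinate outside the support is kept. The dropped coordinate of $\theta_d$ is then at most $2x$ in absolute value. Thus the thresholded vector is within $2x$ of $\theta_d$ in $\ell_\infty$ and differs from it in at most $2s$ places.

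Put $\epsilon_t=\|\theta^{(t)}-\theta\|_2$ and $h_t=(s\ell/n_t)^{1/3}$. Apply Lemma~\ref{lem:bahadur}, conditionally on earlier batches, to each coordinate and each batch. Outside an event of probability $2pT(8p+2)e^{-\ell}\le C/n$, we obtain
\begin{equation}\label{eq:rec}
\epsilon_t\le\frac{C_1}\lambda\sqrt{\frac{s\ell}{n_t}}+\frac{C_1\sqrt s}\lambda(h_t+\epsilon_{t-1})\epsilon_{t-1}
\quad\text{whenever }2\sqrt s\,\epsilon_{t-1}+h_t\le1/M.
\end{equation}

\textbf{Induction.} Let $\epsilon_*=\lambda/(C_2\sqrt s)$ with $C_2=\max(4C_1,3M)$. If $C_0$ is large, then $h_t\le\epsilon_*$ and the first term in \eqref{eq:rec} is at most $\epsilon_*/2$. If the constant in the sample size condition is large, then $k\ell\le n$ and $T\ge1$, and Lemma~\ref{lem:pilot} gives $\epsilon_0\le\epsilon_*$. By induction, $\epsilon_t\le\epsilon_*$ and
\[
\epsilon_t\le\epsilon_{t-1}/2+C_1\lambda^{-1}\sqrt{s\ell/n_t}.
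\]
Since $n_t=2^tn_0$ and $n_T\ge n/4$, summing a geometric series yields
\[
\epsilon_T\le\frac{4n_0\epsilon_*}n+\frac C\lambda\sqrt{\frac{s\ell}n}.
\]
The first term is at most $Cs^{5/2}\lambda^{-3}\ell/n$. It is absorbed by the second because $n\ge(s/\lambda)^4\ell$.

\textbf{Running time.} The grid $\mathcal G^2$ has $O(n)$ points. After dualizing the inner maximum, \eqref{eq:game} is a linear program of size polynomial in $n$. Its payoffs are bounded once divided by $\Psi_{i-1}$. Because of the factor $1/2$ in \eqref{eq:value}, it suffices to solve the rescaled program to accuracy $\eta/2$. Forming $\Lambda_i$ and $S_i$ takes time $(p+2)^kn^{O(1)}$. Step 2 consists of two linear programs, for which accuracy $1/n$ suffices. Steps 3 and 4 take time $O(np^2)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:normal}}]
Condition on $\hat\theta$ and apply Lemma~\ref{lem:bahadur} with $a=a_z$ and $n'=n$. Since $\epsilon=O_p(\lambda^{-1}\sqrt{s\ell/n})$, the growth condition gives $\sqrt s\,\epsilon+h=o_p(1)$. So the lemma applies with probability tending to one, and $\sqrt n\,e_1/B=o_p(1)$. Moreover,
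\[
\frac{\sqrt n\,|e_2|}B=O_p\bigg(\Big\{\frac{(s\ell)^{5/2}}{n\lambda^3}\Big\}^{1/3}+\Big\{\frac{(s\ell)^2}{n\lambda^4}\Big\}^{1/2}\bigg)=o_p(1).
\]
The variables $(w_i/B)(\tau-\one\{Y_i\le R_i'\theta\})$ are martingale differences bounded by one. Their conditional variance is exactly $\tau(1-\tau)$, because $|w_i|=B$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:multi}}]
Let $\mathcal V$ be the compact convex set of matrices with $d$th column in $\mathcal C_d$, and fix $V_0\in\mathcal V$. The binary structure entered the preceding proofs in three places, which we replace in turn.

\textbf{The certificate.} For a unit vector $\delta\in\R^A$, let $\Gamma(\delta)$ be the point of smallest norm in $\mathcal V\delta$. This set is convex and compact, varies continuously with $\delta$, and omits zero. Hence $\Gamma$ is continuous and odd, and
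\[
\Gamma(\delta)'V\delta\ge\|\Gamma(\delta)\|_2^2\ge c\qquad\text{for all }V\in\mathcal V.
\]
Approximate $\Gamma$ uniformly on the sphere by a polynomial map and take its odd part. Multiply each monomial by a power of $\|\delta\|_2^2$ to make the map homogeneous. This gives a polynomial map $P$ of some odd degree $k$ with $P(\delta)'V\delta\ge(c/2)\|\delta\|_2^{k+1}$ for all $\delta$ and $V$. It replaces Lemma~\ref{lem:cert}.

\textbf{The game.} Let $[q]$ be the projection of $q\in\R^A$ onto $[-1,1]^A$, and let $\mathbf e_j$ be the $j$th unit vector. Use the score
\[
\psi(q)=A(\one\{Y\le[q]_D\}-\tau)\,\mathbf e_Z+V_0(q-[q]).
\]
Its conditional mean has the form $r(q)=r(0)+\sum_d\int_0^{q_d}\mathbf f_d(y)\,dy$. Here $\|r(0)\|_\infty\le1$, $\mathbf f_d$ takes values in $\mathcal C_d$, and $\mathbf f_d$ equals the $d$th column of $V_0$ outside $[-1,1]$. In particular, the true conditional mean equals $V\delta$ for some $V\in\mathcal V$, where $\delta_d=q_d-X'\theta_d$.

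Every map of the stated form is $C$-Lipschitz and satisfies $\|r(q)-V_0q\|_2\le C$. By Brouwer's theorem applied to $q\mapsto q-V_0^{-1}r(q)$, it has a zero in a fixed cube. Place the grid on this cube, with $0$ and $\pm1$ among its nodes, and let $\mathcal R$ be the polytope of restrictions of such maps. Each $r\in\mathcal R$ has a grid point with $\|r(q)\|_\infty\le C\omega$. Scores and features are bounded by constants. So \eqref{eq:value} and Lemma~\ref{lem:pilot} follow as before after rescaling, with a grid of $O(n^{A/2})$ points.

\textbf{The weights.} Rescale $\Gamma$ so that $\|\Gamma\|_\infty\le1$, and put $\delta_i=(X_i'v_{i,d})_{d\le A}$. Draw $w_i\in\{-B,B\}$ with mean $B\,\Gamma_{Z_i}(\delta_i/\|\delta_i\|_2)$, or with mean zero if $\delta_i=0$. The matrix of the averages $\tilde f_{dj}$ lies in $\mathcal V$. Hence, for a large constant $B$,
\[
\E_i[w_iH_iR_i'v_i]\ge cB\,\E_i\|\delta_i\|_2\ge\|v_i\|_2.
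\]
The proof of Lemma~\ref{lem:bahadur} now applies with the conditional mean of $w_i/B$ given the past, $X_i$ and $Z_i=j$ in place of $s_{ij}$. The proofs of Theorems~\ref{thm:rate} and~\ref{thm:normal} are unchanged apart from constants.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:stat}}]
\textbf{Statement (i).} Minimize
\[
\sup_{\|v_0\|_0,\|v_1\|_0\le2s}\Big|\frac1n\sum_i\sgn(X_i'v_{Z_i})\big(\one\{Y_i\le R_i't\}-\tau\big)\Big|
\]
over all $t$ whose blocks are $s$-sparse with norm at most $M$. By Sauer's lemma and a count of supports, the summands take at most $(np)^{Cs}$ patterns on $n$ points. So with probability at least $1-1/n$, all these averages are within $C\sqrt{s\ell/n}$ of their expectations. The expectations vanish at $t=\theta$.

Let $\Delta$ be the error of the minimizer and take $v=\Delta$. By \eqref{eq:sign} and Condition~\ref{c:rel},
\[
\lambda\sum_d\E\min(|X'\Delta_d|,1/M)\le C\sqrt{s\ell/n}.
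\]
Since $\min(|x|,1/M)\ge|x|-Mx^2/4$, Condition~\ref{c:x} gives $\E\min(|X'v|,1/M)\ge\|v\|_2/(2M)$ for $\|v\|_2\le2/M^3$. The left side is non-decreasing along rays. It is therefore at least $c\|v\|_2$ for all $\|v\|_2\le2M$, which proves (i).

\textbf{Statement (ii).} Fix a smooth $\phi$ with $\phi(\pm1)=0$ and $\phi=1$ on $[-1/2,1/2]$. Let $X$ be uniform on $\{-1,1\}^p$. For $s$-sparse $v$ with $\|v\|_1$ below a small constant, put on $[-1,1]$
\[
g_0=g_1=1/4,\qquad\kappa_0=2\lambda,\qquad\kappa_1=2\lambda\{1-2(X'v)\phi'(y)\}.
\]
By \eqref{eq:r}, this law $P_v$ lies in the class, with $\theta_1=v$ and $\theta_0=-v$. All $f_{dj}$ exceed $1/8$, so the Kullback--Leibler divergence of $P_v$ from $P_0$ is at most $C\lambda^2\|v\|_2^2$.

There are at least $\exp(cs\log p)$ vectors in $\{0,1\}^p$ of weight $s$ with pairwise Hamming distance at least $s/2$ (Massart, 2007, Lemma 4.10). Scale them by $c'\lambda^{-1}\sqrt{(\log p)/n}$ with $c'$ small. Their $\ell_1$-norms are then at most $c'$, and Fano's inequality (Tsybakov, 2009, Theorem 2.5) gives (ii).
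\end{proof}

\section{Proof of the computational lower bound}\label{s:lower}

In this section all constants are absolute.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:hard}}]
\textbf{Notation.} Expectations, probabilities and the norm $\|\cdot\|_1$ of functions refer to the uniform measure on $\{-1,1\}^m$. Let $\Pi$ be the orthogonal projection onto the Fourier characters of degrees $1,\dots,k$. Call $u$ \emph{neutral} if $\Pi u=0$.

Let $\mathcal H$ be the set of points with at most $k$ coordinates equal to $-1$, and put $N=|\mathcal H|=\sum_{j\le k}\binom mj$. Then $m\le N\le e^{Ck\log k}$ and
\begin{equation}\label{eq:Pi}
\|\Pi u\|_\infty\le N\|u\|_1.
\end{equation}

Split the coordinates into blocks of sizes $m_1=4k^2$ and $m_2=k^{12}$, with averages $\bar x_1$ and $\bar x_2$. For a small constant $\rho\le1/8$, the two conditional medians will be
\[
Q_0=\rho\,\bar x_1,\qquad Q_1=\rho\,(2\bar x_2-\bar x_1).
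\]
They are linear and bounded by $1/2$, and $\|\theta_1-\theta_0\|_2\ge2\rho/\sqrt{m_1}=\rho/k$. This gives (ii). For large $k$, both $Q_0$ and $Q_1$ exceed $\rho/2$ on $\mathcal H$. By Hoeffding's inequality,
\begin{equation}\label{eq:tails}
\PP(Q_d>\rho/4)\le e^{-k^2/32},\qquad\PP(|\bar x_2|>k^{-5})\le2e^{-k^2/2}.
\end{equation}

\textbf{Ansatz.} We construct a positive function $b(x)$ and functions $\mathsf g_d(y,x)$ and $\mathsf k_d(y,x)$ that are smooth in $y\in[-1,1]$, neutral in $x$ for every $y$, and satisfy
\begin{align}
\int_{-1}^{Q_0}\mathsf g_0+\int_{-1}^{Q_1}\mathsf g_1&=\frac b2,&\int_{-1}^1(\mathsf g_0+\mathsf g_1)&=b,\label{eq:G}\\
\int_{-1}^{Q_0}\mathsf k_0&=\int_{-1}^{Q_1}\mathsf k_1,&\int_{Q_0}^1\mathsf k_0&=\int_{Q_1}^1\mathsf k_1.\label{eq:K}
\end{align}
Up to scaling, $b$ will be the density of $X$, and $\mathsf g_d/b$ and $\mathsf k_d/b$ will be $g_d$ and $\kappa_d$.

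\textbf{First tool: moving a small mass across the median.} Fix a smooth $\phi$ with $\phi(\pm1)=0$ and $\phi=1$ on $[-1/2,1/2]$. Let $\chi$ be the product of the coordinates in the first block. Put
\[
\sigma(y)=\phi(y)\cos\Big(\frac{\pi m_1y}{2\rho}\Big),\qquad(\mathcal Tu)(y,x)=u(x)\chi(x)\sigma'(y).
\]
Since $4$ divides $m_1$, we have $\sigma(Q_0)=\chi$. Therefore
\begin{equation}\label{eq:T}
\int_{-1}^{Q_0}\mathcal Tu=u,\qquad\int_{-1}^1\mathcal Tu=0,\qquad|\mathcal Tu|+|\partial_y\mathcal Tu|\le C\rho^{-2}k^4|u|.
\end{equation}
Suppose that $u$ is the sum of a polynomial of degree at most $k$ and a function of the second block. Then every character in $u\chi$ has degree at least $m_1-k>k$, so $\mathcal Tu$ is neutral for every $y$.

\textbf{Second tool: interpolation on $\mathcal H$.} For every $u$ there is a function $\nu$ supported on $\mathcal H$ with
\begin{equation}\label{eq:interp}
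\Pi\nu=\Pi u,\qquad\|\nu\|_\infty\le2^mN\|u\|_1.
\end{equation}
To see this, let $x_S$ be the point that equals $-1$ exactly on $S$, and let $\pi_T(x)=\prod_{l\in T}(1-x_l)/2$. Then $\pi_T(x_S)=\one\{T\subseteq S\}$. For $|S|\le k$ define
\[
\nu(x_S)=2^m\sum_{T\supseteq S,\;|T|\le k}(-1)^{|T|-|S|}\,\E[u\pi_T].
\]
M\"obius inversion gives $\E[\nu\pi_T]=\E[u\pi_T]$ for all $|T|\le k$. These $\pi_T$ span the polynomials of degree at most $k$, and \eqref{eq:interp} follows.

\textbf{Construction of $b$.} Put $b_0=N^{-5}2^m\one_{\mathcal H}$ and $b=1+b_0-\Pi b_0$. Then $\|b_0\|_1=N^{-4}$, and $\|\Pi b_0\|_\infty\le N^{-3}$ by \eqref{eq:Pi}. Hence $b$ is neutral, $b\ge1/2+b_0$, and $\|b-1\|_1\le2N^{-3}$.

\textbf{Construction of $\mathsf g_d$.} The choice $\mathsf g_0=\mathsf g_1=b/4$ overshoots the first equation in \eqref{eq:G} by $b(Q_0+Q_1)/4=\rho b\bar x_2/2$. Write this excess as $t_1+t_2$, where
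\[
t_1=(\rho/2)\,\bar x_2\,\one\{|\bar x_2|\le k^{-5}\}.
\]
By \eqref{eq:tails}, $\|t_2\|_1\le\|b-1\|_1+2e^{-k^2/2}\le3N^{-3}$ for large $k$. Thus $\|\Pi t_2\|_\infty\le3N^{-2}$ and $|t_2-\Pi t_2|\le\rho b$. Define
\[
\mathsf g_1=\frac b4,\qquad\mathsf g_0=\frac b4-(t_2-\Pi t_2)\,\phi'(y)-\mathcal T(t_1+\Pi t_2).
\]
Both functions are neutral, and \eqref{eq:G} holds by \eqref{eq:T}. Choosing first $\rho$ small and then $k$ large, we obtain
\begin{equation}\label{eq:gb}
|\mathsf g_d/b-1/4|+|\partial_y\mathsf g_d|/b\le C\rho+C\rho^{-2}/k\le1/16.
\end{equation}

\textbf{Construction of $\mathsf k_d$.} Let $u=b(Q_1-Q_0)$, so that $\|u\|_1\le1$, and take $\nu$ from \eqref{eq:interp}. Then $\|\nu\|_1\le N^2$ and $|\nu|\le N^6b$. Let $\nu_0$ and $\nu_1$ be the positive and negative parts of $\nu$. By \eqref{eq:Pi}, the functions $o_d=N^3-\Pi\nu_d$ take values in $[0,2N^3]$. Moreover, $\nu_d+o_d$ is neutral.

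Let $\beta$ be a smooth probability density supported in $[\rho/4,\rho/2]$, with distribution function $\bar\beta$. Put
\[
\varepsilon=o_0\,\bar\beta(Q_0)-o_1\,\bar\beta(Q_1).
\]
By \eqref{eq:Pi} and \eqref{eq:tails}, $\|\Pi\varepsilon\|_\infty\le4N^4e^{-k^2/32}=o(k^{-4})$. Define the neutral functions
\[
\mathsf k_0^*=b+(\nu_0+o_0)\beta(y)-\mathcal T(\Pi\varepsilon),\qquad\mathsf k_1^*=b+(\nu_1+o_1)\beta(y).
\]
For large $k$, both are at least $b/2$ by \eqref{eq:T}. Since $\bar\beta(Q_0)=\bar\beta(Q_1)=1$ on $\mathcal H$, the difference of their masses below the medians is
\[
d_-:=\int_{-1}^{Q_0}\mathsf k_0^*-\int_{-1}^{Q_1}\mathsf k_1^*=(\nu-u)+(\varepsilon-\Pi\varepsilon).
\]
This function is neutral by \eqref{eq:interp}. The difference of the masses above the medians,
\[
d_+=(\nu_0+o_0)-(\nu_1+o_1)-d_-,
\]
is then neutral as well. For large $k$, $|d_\pm|\le N^7b$.

Let $\beta_-$ and $\beta_+$ be smooth probability densities supported in $[-1,-1/2]$ and $[1/2,1]$. Set
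\[
\mathsf k_0=\mathsf k_0^*+N^7b\,(\beta_-+\beta_+),\qquad
\mathsf k_1=\mathsf k_1^*+(N^7b+d_-)\beta_-+(N^7b+d_+)\beta_+.
\]
These functions are neutral, satisfy \eqref{eq:K}, and obey
\begin{equation}\label{eq:kb}
\mathsf k_d\ge b/2,\qquad\mathsf k_d+|\partial_y\mathsf k_d|\le CN^7b.
\end{equation}

\textbf{Conclusion.} Let $X$ have density $b/\E b$, let $Z$ be an independent fair coin, and put
\[
f_{dd}=(\mathsf g_d+N^{-8}\mathsf k_d)/b,\qquad f_{d,1-d}=(\mathsf g_d-N^{-8}\mathsf k_d)/b.
\]
By \eqref{eq:gb} and \eqref{eq:kb}, these functions lie in $[1/8,3/8]$ and are $1$-Lipschitz on $[-1,1]$ for large $k$. By \eqref{eq:G} and \eqref{eq:K}, they define a conditional law of $(Y,D)$ that satisfies Conditions~\ref{c:iv} and~\ref{c:lin} with $\tau=1/2$. Condition~\ref{c:f} holds with $M=8$. Condition~\ref{c:rel} holds because $\kappa_d\ge N^{-8}/2\ge k^{-Ck}$.

The joint density of $(Y,D,Z,X)$ is proportional to $bf_{dj}$, which is neutral for every $(y,d,j)$. This gives (iii). In particular, the coordinates of $X$ are $4$-wise independent fair signs. Hence $\E(X'v)^2=\|v\|_2^2$ and $\E(X'v)^4\le3\|v\|_2^4$ under the law of $X$. H\"older's inequality gives $\E|X'v|\ge\|v\|_2/\sqrt3$, which verifies Condition~\ref{c:x}.

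For the last statement, take $b=1$. The only estimate that changes is $|\nu|\le N^6b$, which becomes $|\nu|\le2^mNb$. Replacing $N^7$ and $N^8$ by $2^mN^7$ and $2^mN^8$ gives $\kappa_d\ge\exp(-Ck^{12})$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
\textbf{The family of laws.} Let $k=\lfloor c_0\log(1/\lambda)/\log\log(1/\lambda)\rfloor$. If $c_0$ and then $\lambda_0$ are small, Lemma~\ref{lem:hard} applies and gives instrument strength at least $\lambda$. Also $m\le\log^{12}(1/\lambda)$, so $m\le s$ and $m^4\le p$.

For an injection $\iota:\{1,\dots,m\}\to\{1,\dots,p\}$, place the covariates of Lemma~\ref{lem:hard} at the positions given by $\iota$. Fill the other positions with independent fair signs. The coordinates remain $4$-wise independent, so the resulting law $P_\iota$ lies in $\mathcal P(s,\lambda,8)$. Under the reference law $P_\emptyset$, let $(Y,D,Z)$ have the same marginal distribution, and let $X$ be independent of them and uniform on $\{-1,1\}^p$. We draw $\iota$ uniformly at random.

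\textbf{One query.} Write $W=(Y,D,Z)$ and expand a query in Fourier characters as $\varphi(W,X)=\sum_T\hat\varphi_W(T)\chi_T(X)$. By Parseval's identity, $\sum_T\hat\varphi_W(T)^2\le1$. For $T\ne\emptyset$, the mean of $\chi_T(X)$ given $W$ under $P_\iota$ vanishes unless $|T|>k$ and $T$ lies in the image of $\iota$. Hence
\[
|\E_{P_\iota}\varphi-\E_{P_\emptyset}\varphi|\le\E_W\sum_{T\subseteq\mathrm{im}(\iota),\;|T|>k}|\hat\varphi_W(T)|.
\]
A given set of size $j$ lies in the image with probability $\binom mj/\binom pj\le(m/p)^j$. By the Cauchy--Schwarz inequality, the average of the right side over $\iota$ is at most
\[
\sum_{j=k+1}^m\binom mj\binom pj^{-1/2}\le\sum_{j>k}\Big(\frac{m^2}p\Big)^{j/2}\le p^{-k/4}.
\]

\textbf{Conclusion.} Let the oracle answer $\E_{P_\emptyset}\varphi$ whenever this is within tolerance, and truthfully otherwise. Condition on the internal randomness of the algorithm. Run it with the answers of $P_\emptyset$. This produces at most $J$ queries and an output $o\in\R^p$, none of which depends on $\iota$. By Markov's inequality and a union bound, the actual run is the same except with probability $Jp^{-k/4}/t$.

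By the proof of Lemma~\ref{lem:hard}, the vector $\theta_1-\theta_0$ of $P_\iota$ is supported on $\mathrm{im}(\iota)$ and has norm at least $\rho/k$. So $o$ cannot be within $\rho/(2k)$ of this vector for two injections with disjoint images. Two independent images intersect with probability at most $m^2/p$. Therefore $o$ is this accurate with probability at most $m/\sqrt p\le1/4$.

We have $\rho/(2k)\ge c/\log(1/\lambda)$ for small $c$. Success with probability $1/2$ thus requires $J/t\ge p^{k/4}/4$, which is the first claim. For the second, use the last statement of Lemma~\ref{lem:hard} with $k=\lfloor c_0\log^{1/12}(1/\lambda)\rfloor$.
\end{proof}

\end{document}
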